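# BREGMAN PROJECTIONS, ORDERED TYPES, AND CONVERGENT LEGENDRE FUNCTIONS IN SEPARABLE REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

We determine the separable reflexive Banach spaces that carry a Legendre function for which cyclic Bregman projections converge weakly whenever the constraints meet in the interior of its domain. Up to isomorphism, they are the reflexive subspaces of modular sums of finite-dimensional spaces. The Bregman proximal point method leads to the same class. In particular, on $L_p[0,1]$ with $1<p<+\infty$ and $p\neq2$, every Legendre function admits problems on which these methods fail to converge weakly. For a supercoercive Legendre function that is Fréchet differentiable on the interior of its domain and satisfies a weak form of sequential consistency, convergence is shown to be equivalent to the total ordering of the weakly null types of the conjugate. This condition can hold even when the gradient is not weakly sequentially continuous.

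*Keywords:* Bregman distance; Bregman projection; Legendre function; modular sum; proximal point method; type; weak convergence.

Mathematics Subject Classification 2020: Primary 46N10; Secondary 46B03, 46B06, 47J25, 52A41, 90C25

## 1. Introduction

### 1.1. Two methods based on Bregman distances

Bauschke, Borwein and Combettes [5] call a proper lower semicontinuous convex function $f$ on a Banach space $X$ *Legendre* when:

- $\partial f$ and $(\partial f)^{-1}$ are locally bounded on their domains;
- $\partial f$ is at most single-valued;
- $f$ is strictly convex on the convex subsets of $\operatorname{dom}\partial f$.

Put $U=\operatorname{int}\operatorname{dom}f$. The associated *Bregman distance* is
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\qquad(x\in X,\ y\in U).$$
Let $X$ be reflexive, and let $h_1,\dots,h_N\colon X\to[0,+\infty]$ be lower semicontinuous convex functions *with a common zero in $U$*. Starting from $y_0\in U$, and reading the index of $h_n$ modulo $N$, define
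$$y_n=\operatorname{argmin}\big(h_n+D(\cdot,y_{n-1})\big).\tag{1.1}$$
For indicator functions, this is the *method of cyclic Bregman projections* [10]. For $N=1$, it is the *Bregman proximal point method*. The concluding result of [5] says that the first method is well defined for every Legendre function. It leaves open whether the method converges.

### 1.2. What is known about convergence

For $f=\frac12\|\cdot\|^2$ on a Hilbert space, both methods converge weakly [9, 26], but not always in norm [8, 16, 17]. In reflexive spaces, standard hypotheses ensure that all weak cluster points are solutions. The difficulty is to show that there is only one. It is usually overcome by assuming that the solution is unique or that $\nabla f$ is weakly sequentially continuous [1, 12, 13, 24]; see also the general framework of [6]. Other positive results restrict the constraints [4] or change the algorithm [7].

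The continuity assumption fails for the duality maps of $L_p[0,1]$ when $p\ne2$ [22]. However, [5] allows a very wide choice of $f$, and one may hope to find a suitable function on any given space. The analogous hope for Opial's condition is justified: every separable Banach space can be renormed to satisfy it [15].

### 1.3. Objective

*Our aim is to decide on which separable reflexive spaces some Legendre function makes these methods converge, and to identify the property of the function that is responsible.*

### 1.4. Standing assumptions

From now on,
$$\boxed{X\text{ is an infinite-dimensional separable reflexive real Banach space}}$$
and $f$ denotes a Legendre function on $X$. (In finite dimensions, a Euclidean norm settles the existence question.)

### 1.5. Summary of the main results

We call $f$:

- *convergent*, if every sequence (1.1) converges weakly to a common zero of $h_1,\dots,h_N$;
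- *divergent*, if bounded sequences (1.1) without a weak limit occur **both** for projections onto a closed affine subspace and a closed convex set, **and** for the proximal point method with a Lipschitz function;
- *weakly consistent*, if $D(x_n,y_n)\to0$ implies $x_n-y_n\rightharpoonup0$ for bounded sequences in $U$.

The last property holds whenever $f$ is uniformly convex on bounded sets.

A *Young function* is an even, convex, coercive, real-valued function on a finite-dimensional space that vanishes at $0$. The *modular sum* determined by Young functions $\varphi_k\colon E_k\to\mathbb R$ is
$$\Big\{(x_k)\in\prod_kE_k:\ \sum_k\varphi_k(tx_k)<+\infty\text{ for all }t>0\Big\},$$
with unit ball $\{\sum_k\varphi_k(x_k)\le1\}$. We prove the following.

(**Classification**) If $X$ is isomorphic to a subspace of a modular sum, then it carries a convergent Legendre function. Otherwise, *every* Legendre function on $X$ is divergent (Theorem 7.1). No further assumption is placed on the function.

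(**Classical spaces**) For $1<p<+\infty$ and $p\neq2$, the second alternative holds in $L_p[0,1]$, in the Sobolev spaces $W^{k,p}(\mathbb R^d)$, and in the Schatten class $S_p$ (Corollary 7.2).

(**Criterion**) Suppose $f$ is supercoercive, weakly consistent, and Fréchet differentiable on $U$. Then $f$ is convergent if the functions $\lim_nf^*(\cdot+u_n)$, where $u_n\rightharpoonup0$, are totally ordered. Otherwise it is divergent (Theorem 5.3).

### 1.6. Organization of the paper

Section 2 collects background. Section 3 gives sufficient conditions for convergence in terms of types, a notion adapted from Krivine and Maurey [20]. In Sec. 4 we construct divergent sequences. The idea of leading an orbit along a slowly turning cone comes from Hundal's Hilbert space example [17]. Section 5 shows that the absence of such sequences forces the types to be rigid, and proves the criterion.

In Sec. 6, rigidity is converted into an embedding. The blocking technique used there descends from Johnson and Zippin [18] and Odell and Schlumprecht [21]. The closest structural result we know is due to Kalton and Werner [19], who embed spaces in which $\|\cdot\|^p$ is asymptotically additive into $\ell_p$-sums of finite-dimensional spaces. Section 7 contains the classification and examples.

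### 1.7. Notation

We write $B_Y$ for the closed unit ball of $Y$, $\iota_A$ for the indicator function of $A$, $E^\perp$ for the annihilator of $E$, and $\square$ for infimal convolution. The arrow $\rightharpoonup$ denotes weak convergence. For $y\in U$, we abbreviate $y^*=\nabla f(y)$. A function is *supercoercive* if its quotient by the norm tends to $+\infty$ at infinity.

## 2. Facts

**Fact 2.1.**

(i) $\operatorname{dom}\partial f=U\ne\emptyset$, and $\nabla f\colon U\to\operatorname{int}\operatorname{dom}f^*$ is a norm-to-weak continuous bijection with inverse $\nabla f^*$.

(ii) $D(x,y)=f(x)+f^*(y^*)-\langle y^*,x\rangle$, and this vanishes only for $x=y$.

(iii) For $y\in U$, both $D(\cdot,y)$ and $f^*-y$ are coercive.

(iv) If $f$ is supercoercive, then $f^*$ and $\nabla f^*$ are everywhere defined and bounded on bounded sets.

**Proof.** See [5, Fact 3.1, Theorems 3.3, 5.6 and 5.10, Lemma 7.3]. □

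In particular, $f|_{V\cap U}$ is continuously differentiable for each finite-dimensional subspace $V$, and $D$ is continuous on $(V\cap U)^2$.

**Fact 2.2.** A continuous convex function on an open convex subset of a reflexive space is Fréchet differentiable on a dense set. If $f$ is Fréchet differentiable at $y\in U$, then every minimizing sequence of $f^*-y$ converges in norm to $y^*$.

**Proof.** See [23, Sec. 2] and [3]. □

**Fact 2.3.** If the set of all sums $\pm u_1\pm\dots\pm u_k$, $k\ge1$, is bounded in a reflexive space, then $u_k\to0$.

**Proof.** The series $\sum u_k$ is weakly unconditionally Cauchy, and the space does not contain $c_0$; see [14, Chap. V]. □

The next observation is standard; compare [6].

**Lemma 2.4.** *The sequence (1.1) is well defined, and $y_n$ is the unique point of $U$ such that*
$$\xi_n:=y_{n-1}^*-y_n^*\in\partial h_n(y_n).$$
*For each common zero $z\in\operatorname{dom}f$,*
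$$D(z,y_n)+D(y_n,y_{n-1})+h_n(y_n)\le D(z,y_{n-1}).\tag{2.1}$$

**Proof.** Coercivity gives a minimizer. Since $f$ is continuous at a point of $\operatorname{dom}h_n$, the sum rule shows that the minimizers lie in $U$ and are characterized by the inclusion. Strict convexity gives uniqueness. Finally,
$$D(z,y_{n-1})-D(z,y_n)-D(y_n,y_{n-1})=\langle\xi_n,y_n-z\rangle\ge h_n(y_n).\qquad\square$$

## 3. Types and Convergence

**Definition 3.1 (Types).** Suppose $G\colon X^*\to\mathbb R$ is convex and bounded on bounded sets. A *type* of $G$ is a pointwise limit $\sigma=\lim_nG(\cdot+v_n)$, where $v_n\rightharpoonup0$. We say that $(v_n)$ generates a *scale* if
$$\sigma_s(w)=\lim_nG(w+sv_n)$$
exists for all $(w,s)\in X^*\times\mathbb R$.

Since $X^*$ is separable and $G$ is Lipschitz on bounded sets, each weakly null sequence has a subsequence that generates a scale. The convergence is uniform on compact sets. The function $(w,s)\mapsto\sigma_s(w)$ is convex and continuous. Weak lower semicontinuity gives $\sigma_s\ge\sigma_0=G$, so $\sigma_s$ is nondecreasing in $s\ge0$. A diagonal argument shows that a type of a type of $G$ is a type of $G$.

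**Lemma 3.2.** *Suppose $f$ is supercoercive and weakly consistent, and $(y_n)$ satisfies (1.1). Then $(y_n)$ and $(y_n^*)$ are bounded. Each weak cluster point $z$ of $(y_n)$ is a common zero of $h_1,\dots,h_N$, and the limit*
$$\ell(z)=\lim_n\big(f^*(y_n^*)-\langle y_n^*,z\rangle\big)$$
*exists.*

**Proof.** Apply (2.1) to a common zero in $U$. Fact 2.1 gives the boundedness of $(y_n^*)$, $(y_n)$ and $(f(y_n))$. Moreover, $h_n(y_n)\to0$ and $D(y_n,y_{n-1})\to0$, whence $y_n-y_{n-1}\rightharpoonup0$. By weak lower semicontinuity, $z$ is a common zero in $\operatorname{dom}f$. Thus $D(z,y_n)$ is nonincreasing, and $\ell(z)$ exists. □

**Theorem 3.3.** *Suppose $f$ is supercoercive and weakly consistent. If the types of $f^*$ are totally ordered by the pointwise order, then $f$ is convergent.*

**Proof.** Let $z,z'$ be weak cluster points of $(y_n)$. Choose a subsequence along which $y_n\rightharpoonup z$, $y_n^*\rightharpoonup w$, and $y_n^*-w$ generates a type $\tau$. Passing to the limit in the subgradient inequality gives $z\in\partial\tau(w)$. Hence $\min(\tau-z)=\ell(z)$.

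Choose likewise a subsequence $(x_n)$ with $x_n\rightharpoonup z'$ and $x_n^*\rightharpoonup w'$, and let $\sigma$ be the type generated by $x_n^*-w'$. By symmetry, we may assume $\tau\le\sigma$. Then
$$\sigma(w')-\langle w',z\rangle=\ell(z)\le\inf(\sigma-z),$$
so $z\in\partial\sigma(w')$.

Fix $u\in X^*$ and put $x_{n,t}=\nabla f^*(x_n^*+tu)$ for $0<t\le1$. These points form a bounded set, and $D(x_{n,t},x_n)\le t\langle u,x_{n,t}-x_n\rangle$. Weak consistency yields $\sup_n|\langle u,x_{n,t}-x_n\rangle|\to0$ as $t\to0^+$. On the other hand,
$$\langle u,z\rangle\le\frac{\sigma(w'+tu)-\sigma(w')}t\le\liminf_n\langle u,x_{n,t}\rangle.$$
Therefore $\langle u,z\rangle\le\langle u,z'\rangle$ for all $u$, and $z=z'$. □

We also need the following form of the classical sufficient condition.

**Lemma 3.4.** *If $f$ is real-valued and supercoercive, and $\nabla f$ is weakly sequentially continuous, then $f$ is convergent.*

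**Proof.** Suppose $x_n\rightharpoonup x$, $y_n\rightharpoonup y$ and $D(x_n,y_n)\to0$. With $e=(y-x)/2$,
$$\langle\nabla f(x_n+e),e\rangle\ge f(x_n+e)-f(x_n)\ge\langle y_n^*,e\rangle-D(x_n,y_n).$$
Thus $\langle\nabla f(y-e)-\nabla f(y),e\rangle\ge0$, and strict convexity forces $e=0$. So $f$ is weakly consistent.

If $z,z'$ are weak cluster points of a sequence (1.1), then $\langle y_n^*,z-z'\rangle$ converges by Lemma 3.2. Hence $\langle\nabla f(z)-\nabla f(z'),z-z'\rangle=0$, and $z=z'$. □

## 4. Steering an Orbit

### 4.1. Normalization

For $a\in U$, replacing $f$ by $f(a+\cdot)-f(a)-a^*$ merely translates $U$ and $D$. We call this *normalizing at $a$*. In this section, we assume:

> **(H)** $0\in U$, $f(0)=0$ and $\nabla f(0)=0$. Moreover, $R>0$, and $G\colon X^*\to\mathbb R$ is a convex function, bounded on bounded sets, such that $\min\{G,R\}=\min\{f^*,R\}$.

If $f$ is normalized and supercoercive, then (H) holds with $G=f^*$ and every $R$. In Theorem 6.4, we shall arrange (H) for an arbitrary Legendre function.

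Under (H), the set $\{G<R\}=\{f^*<R\}$ is open and bounded, $G\ge G(0)=0$, and $G$ is coercive. The *level* of $y\in U$ is
$$d(y)=D(0,y)=f^*(y^*).$$

**Lemma 4.1.** *For $r<R$, the set $L_r=\{y\in U:d(y)\le r\}$ is closed and bounded, and $\nabla f$ is bounded on it.*

**Proof.** The boundedness statements follow because $G$ is Lipschitz on the bounded open set $\{G<R\}$. If $L_r\ni y_n\to y$, then a weak cluster point $w$ of $(y_n^*)$ satisfies $w\in\partial f(y)$ and $f^*(w)\le r$. Hence $y\in L_r$. □

### 4.2. Finite-dimensional systems

Fix a finite-dimensional subspace $E$ and a point $y_0\in U$ with $r_0=d(y_0)<R$.

**Definition 4.2 (Systems).** Let $V$ be a finite-dimensional subspace containing $E$ and $y_0$. A *system* on $V$ is a pair $h=(h_1,h_2)$ of lower semicontinuous sublinear functions $V\to[0,+\infty]$, vanishing on $E$, of one of two kinds:

(a) $h_1=h_2$, and this function is real-valued;

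(b) $h_1=\iota_B$ and $h_2=\iota_A$, where $A=\ker\eta$ for some $\eta\in V^*$, and $B\subseteq\{\eta\ge0\}$ is a closed convex cone not contained in $A$.

The cone of common zeros is denoted by $K(h)$. The *orbit* of $h$ is the sequence (1.1), with both functions extended by $+\infty$ off $V$.

By Lemma 2.4 and sublinearity, the orbit is characterized by
$$\xi_j\le h_j\ \text{ on }V,\qquad\langle\xi_j,y_j\rangle=h_j(y_j).\tag{4.1}$$
In particular, $\xi_j\in E^\perp$.

**Lemma 4.3.** *The orbit of $h$ converges to a point $p\in K(h)\cap U$ with $p^*-y_0^*\in E^\perp$. For every $z\in K(h)\cap U$ and every $T$,*
$$d(y_T)-D(z,y_T)\le d(p)\le d(y_T).\tag{4.2}$$

**Proof.** By (2.1), the levels are nonincreasing, so the orbit lies in the compact set $V\cap L_{r_0}$. Also $D(y_j,y_{j-1})\to0$ and $h_j(y_j)\to0$. Compactness and Fact 2.1(ii) give $y_j-y_{j-1}\to0$. Thus any cluster point $p$ lies in $K(h)$. Then $D(p,y_j)$ decreases to $0$, and $y_j\to p$. The assertion about $p^*$ follows from $\xi_j\in E^\perp$.

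Since $\langle\xi_j,z\rangle\le0$, the sequence
$$d(y_j)-D(z,y_j)=\langle y_j^*,z\rangle-f(z)$$
is nondecreasing. This gives (4.2). □

Below, $(y_j')$ and $p'$ denote the orbit and the limit of a system $h'$.

**Lemma 4.4 (Cutting).** *Suppose $K'$ is a closed convex cone with $E\subseteq K'\subseteq K(h)$. Let $z\in K'\cap U$, $T\in\mathbb N$ and $\epsilon>0$. Then there is a system $h'$ on $V$, of the same kind as $h$, such that $K(h')=K'$, $\|y_j'-y_j\|<\epsilon$ for $j\le T$, and*
$$|d(p')-d(p)|\le D(z,p)+\epsilon.$$

**Proof.** For $\delta>0$, define $h^\delta$ as follows. In case (a), add $\delta\operatorname{dist}(\cdot,K')$ to both functions. In case (b), replace $B$ by
$$B^\delta=\{x\in B:\eta(x)\ge\delta\operatorname{dist}(x,K')\},$$
and fix $b\in B\setminus A$. Note that $b\in B^\delta$ for small $\delta$. In both cases, $h^\delta$ is then a system with $K(h^\delta)=K'$ and $h_i^\delta\ge h_i$.

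We claim that its orbit satisfies $y_j^\delta\to y_j$ as $\delta\to0^+$. Assume this for $j-1$. Put $x^\delta=y_j+\sqrt\delta\,b$ if $h_j=\iota_B$ in case (b), and $x^\delta=y_j$ otherwise. Then $x^\delta\to y_j$ and $h_j^\delta(x^\delta)\to h_j(y_j)$. Furthermore,
$$h_j(y_j^\delta)+D(y_j^\delta,y_{j-1}^\delta)\le h_j^\delta(x^\delta)+D(x^\delta,y_{j-1}^\delta).$$
Thus each cluster point of $(y_j^\delta)$ in the compact set $V\cap L_{r_0}$ minimizes $h_j+D(\cdot,y_{j-1})$. The claim follows.

Now enlarge $T$ so that $y_T$ is close to $p$, take $\delta$ small, and apply (4.2) to $h'=h^\delta$. □

**Lemma 4.5 (Turning).** *Suppose $K(h)$ contains a subspace $W\supseteq E$ with $\dim W/E\ge2$. Let $x\in W\setminus E$, $T\in\mathbb N$ and $\epsilon>0$. Then there is a system $h'$ on $V$, of the same kind as $h$, such that*
$$K(h')=E+\mathbb R_+x,\qquad\|y_j'-y_j\|<\epsilon\ \ (j\le T),\qquad|d(p')-d(p)|<\epsilon.$$

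**Proof.** In $V/E$, there is a closed convex planar sector inside $K(h)/E$ that contains the image of $p$ and has the ray of $x$ as one edge. Indeed, take the cone generated by $p$ and $x$ if $p\notin W$, and a suitable half-plane in $W/E$ otherwise.

Give its plane a Euclidean structure, and close the sector onto the ray of $x$ in $m$ equal angular steps. The preimages are closed convex cones
$$K(h)\supseteq K_0\supseteq\dots\supseteq K_m=E+\mathbb R_+x,\qquad p\in K_0.$$
Each $y\in K_{k-1}\cap L_{r_0}$ is within distance $O(1/m)$ of some $z\in K_k$. Since $f|_V$ is continuously differentiable near the compact set $V\cap L_{r_0}$, we have $z\in U$ for large $m$, and $D(z,y)=o(1/m)$ uniformly in $k$ and $y$.

Apply Lemma 4.4 first to $K_0$ with $z=p$, and then successively to $K_1,\dots,K_m$. Use the tolerance $\epsilon/(2m+2)$ each time. The level of the limit changes in total by at most $m\,o(1/m)+\epsilon/2$, which is less than $\epsilon$ for large $m$. □

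### 4.3. A test for divergence

**Theorem 4.6 (Steering).** *Assume (H). Let $E\subseteq X$ be a finite-dimensional subspace, $c,\zeta\in X^*$, $\alpha<\beta$, and $r_1<r_0<R$. Suppose that, for every $r\in[r_1,r_0]$ and every closed finite-codimensional subspace $M\supseteq E$, the set*
$$\Sigma(M,r)=\{y\in(U\cap M)\setminus E:\ y^*-c\in E^\perp,\ d(y)=r\}$$
*meets both $\{\zeta<\alpha\}$ and $\{\zeta>\beta\}$. Then $f$ is divergent.*

**Proof.** Fix $y_0\in\Sigma(X,r_0)$ and one of the two kinds of system. Put $O_0=X$. For $n\ge1$, put $O_n=\{\zeta<\alpha\}$ if $n$ is odd and $O_n=\{\zeta>\beta\}$ if $n$ is even.

*Step 1: The level determines the point.* Let $x\in\Sigma(M,r)$. Suppose $y\in U\cap(E+tx)$, where $t\ge0$, satisfies $y^*-c\in E^\perp$ and $d(y)=r$. Fact 2.1(ii) gives
$$D(y,x)=\langle y^*-x^*,y\rangle=t\langle y^*-x^*,x\rangle=-tD(x,y),$$
so $y=x$. By Lemma 4.1 and compactness, for each open set $O\ni x$ there is an open interval $J\ni r$ such that
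$$y\in U\cap(E+\mathbb R_+x),\quad y^*-c\in E^\perp,\quad d(y)\in J\quad\Longrightarrow\quad y\in O.\tag{4.3}$$

*Step 2: Induction.* We construct systems $h^n$ on spaces $V_n$, with orbits $(y_j^n)_j$ and limits $p^n$, and integers $T_0<T_1<\cdots$, such that
$$d(p^n)>r_1,\qquad p^n,\,y^n_{T_n}\in O_n,\qquad\|y_j^{n+1}-y_j^n\|<2^{-n}\ \ (j\le T_n).\tag{4.4}$$
Start with a space $V_0$ containing $A=E+\mathbb Ry_0$ as a hyperplane. Take $h^0=(0,0)$ in case (a), and a half-space $B$ bounded by $A$ in case (b). The orbit is constant.

Given $h^n$, choose $T_n$ so large that $y^n_{T_n}\in O_n$ and
$$d(y^n_{T_n})-D(p^n,y^n_{T_n})>r_1.$$
Choose a closed finite-codimensional subspace $M$ with $M\cap V_n=E$ on which $\xi_1^n,\dots,\xi^n_{T_n}$ vanish. For each $r\in[r_1,r_0]$, pick $x_r\in\Sigma(M,r)\cap O_{n+1}$ and an interval $J_r$ as in (4.3), with $O=O_{n+1}$. Finitely many of these intervals cover $[r_1,r_0]$. Let $W\subseteq M$ be a finite-dimensional subspace that contains $E$ and the corresponding points $x_r$, with $\dim W/E\ge2$.

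Extend $h^n$ to $V_{n+1}=V_n+W$ by setting $\tilde h_i(v+w)=h_i^n(v)$. This is well defined because $h^n_i$ is invariant under translation by $E$. The system $\tilde h$ has the same kind as $h^n$, and $K(\tilde h)=K(h^n)+W$. By (4.1), its orbit agrees with that of $h^n$ up to time $T_n$.

By (4.2) with $z=p^n$, the level of the limit of $\tilde h$ lies in $]r_1,r_0]$, hence in one of the selected intervals $J_r$. Apply Lemma 4.5 to $\tilde h$ with $x=x_r$ and $T=T_n$. Take $\epsilon\le2^{-n}$ so small that the new limit level remains in $J_r$ and above $r_1$. The resulting system $h^{n+1}$ has $p^{n+1}\in O_{n+1}$ by (4.3).

*Step 3: Passage to the limit.* By (4.4) and Lemma 4.1, the norm limits $y_j=\lim_ny_j^n$ exist in $L_{r_0}$, and
$$\liminf_j\langle\zeta,y_j\rangle\le\alpha<\beta\le\limsup_j\langle\zeta,y_j\rangle.$$
Thus $(y_j)$ is bounded and has no weak limit. Put $\xi_j=y_{j-1}^*-y_j^*$. This sequence is bounded. Fact 2.1(i) gives $\langle\xi_i^n,y_j^n\rangle\to\langle\xi_i,y_j\rangle$ for all $i,j\ge1$.

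In case (a), it follows from (4.1) that $\max\{0,\langle\xi_i,y_j\rangle\}\le\langle\xi_j,y_j\rangle$. The function $h=\max\{0,\sup_i\xi_i\}$ is convex and Lipschitz, vanishes at $0$, and satisfies $\xi_j\in\partial h(y_j)$. So $(y_j)$ is a proximal point sequence for $h$.

In case (b), we obtain $\langle\xi_i,y_j\rangle=0$ for even $i,j$, and $\langle\xi_i,y_j\rangle\le0=\langle\xi_i,y_i\rangle$ for odd $i,j$. By Lemma 2.4, $(y_j)$ arises from alternating Bregman projections onto the closed convex cone generated by $y_1,y_3,\dots$ and the closed linear span of $y_2,y_4,\dots$. Both sets contain $0\in U$. □

## 5. Rigidity of Types

We first compare types through finitely many coordinates.

**Lemma 5.1.** *Assume (H), and suppose $f$ is not divergent. Let $(\sigma_s)$ and $(\tau_t)$ be scales of $G$ generated by sequences whose norms are bounded away from $0$. For a finite-dimensional subspace $E\subseteq X$, put*
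$$P(w,s)=\min\sigma_s(w+E^\perp),\qquad Q(w,t)=\min\tau_t(w+E^\perp).$$
*If $Q(\cdot,0)<Q(\cdot,1)<R$ on a segment, then there is $s>0$ such that $P(\cdot,s)=Q(\cdot,1)$ on that segment.*

**Proof.** Write $X^*=F\oplus E^\perp$, and regard $P,Q$ as finite convex functions on $F\times\mathbb R$. They tend to $+\infty$ with their second variable. Indeed, $G$ is coercive, and for $v_n\rightharpoonup0$ we have $\liminf_n\|w+sv_n\|\ge\frac12|s|\liminf_n\|v_n\|$.

Put $b=P(\cdot,0)=Q(\cdot,0)$. For $b(c)<r<R$, let $S_P(c,r)$ be the unique $s>0$ with $P(c,s)=r$. Since $S_P(c,r)=\max\{s:P(c,s)\le r\}$, the function $S_P$ is concave, hence locally Lipschitz. Define $S_Q$ likewise.

*Claim.* Suppose $b(c)<r_0<R$, $P$ is differentiable at $(c,S_P(c,r_0))$, and $Q$ is differentiable at $(c,S_Q(c,r_0))$. Then their partial gradients with respect to $c$ at these points are equal.

Otherwise, by continuity, there are $\zeta\in F$, $\alpha<\beta$, $\lambda>0$ and $r_1\in\,]b(c),r_0[$ such that, for all $r\in[r_1,r_0]$,
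$$P(c+\lambda\zeta,S_P(c,r))<r+\lambda\alpha,\qquad Q(c-\lambda\zeta,S_Q(c,r))<r-\lambda\beta.\tag{5.1}$$
Fix such an $r$ and a closed finite-codimensional subspace $M\supseteq E$. After a norm-null perturbation, the sequence $(v_n)$ generating $(\sigma_s)$ lies in $E^\perp$. Choose increasing finite-dimensional subspaces $Z_k\supseteq M^\perp$ with dense union in $E^\perp$. Coercivity and uniform convergence on compact sets give
$$P(w,s)=\lim_k\lim_n\min G(w+sv_n+Z_k).$$
A diagonal choice and [25, Theorem 10.8] provide indices $n_k$ such that the convex functions $P_k(w,s)=\min G(w+sv_{n_k}+Z_k)$ converge to $P$ locally uniformly on $F\times\mathbb R$. Since $P(c,\cdot)$ is strictly increasing near $S_P(c,r)$, there are $s_k\to S_P(c,r)$ with $P_k(c,s_k)=r$ for large $k$.

Let $w_k$ attain this minimum. Since $r<R$, we have $G=f^*$ near $w_k$. The point $y=\nabla f^*(w_k)$ annihilates $Z_k$, so $y\in U\cap M$. Moreover, $y^*-c\in E^\perp$ and $d(y)=r$. Also $y\notin E$, for otherwise $w_k$ would minimize $G$ on $c+E^\perp$, giving $r=b(c)$. Thus $y\in\Sigma(M,r)$. The subgradient inequality yields
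$$r+\lambda\langle\zeta,y\rangle\le P_k(c+\lambda\zeta,s_k).$$
By (5.1), $\langle\zeta,y\rangle<\alpha$ for large $k$. The same argument for $Q$ gives a point of $\Sigma(M,r)$ with $\zeta>\beta$. This contradicts Theorem 4.6 and proves the claim.

On the open set $\{(c,t):t>0,\ b(c)<Q(c,t)<R\}$, put $\theta(c,t)=S_P(c,Q(c,t))$. The map $(c,t)\mapsto(c,\theta(c,t))$ is locally Lipschitz, and so is its inverse $(c,s)\mapsto(c,S_Q(c,P(c,s)))$. Both therefore preserve null sets. By Rademacher's theorem, we may differentiate $P(c,\theta(c,t))=Q(c,t)$ almost everywhere to obtain
$$\nabla_cP+\partial_sP\,\nabla_c\theta=\nabla_cQ.$$
As $\partial_sP>0$, the claim gives $\nabla_c\theta=0$ almost everywhere. Hence $\theta$ is locally independent of $c$, and $\theta(\cdot,1)$ is constant on the given segment. □

**Theorem 5.2 (Rigidity).** *Assume (H), and suppose $f$ is not divergent. Let $\sigma,\tau$ be types of $G$. On each connected subset of $\{G<\sigma<R\}$, the difference $\tau-\sigma$ is identically zero, everywhere positive, or everywhere negative.*

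**Proof.** Suppose $G(w_0)<\sigma(w_0)=\tau(w_0)<R$. It suffices to show that $\sigma=\tau$ near $w_0$. Passing to subsequences, write $\sigma=\sigma_1$ and $\tau=\tau_1$ for scales as in Lemma 5.1. Let $w_1$ be so close to $w_0$ that $G<\tau<R$ on $[w_0,w_1]$.

Choose increasing finite-dimensional subspaces $E_k$ with dense union in $X$, and let $P^k,Q^k$ be the corresponding functions. A bounded sequence whose $k$th term lies in $E_k^\perp$ is weakly null. Coercivity and weak lower semicontinuity therefore give
$$P^k(w,s)\uparrow\sigma_s(w),\qquad Q^k(w,t)\uparrow\tau_t(w).$$
By Dini's theorem, the convergence is uniform on compact sets.

For large $k$, we thus have $Q^k(\cdot,0)\le G<Q^k(\cdot,1)<R$ on $[w_0,w_1]$. Lemma 5.1 provides $s_k>0$ with $P^k(w_i,s_k)=Q^k(w_i,1)$ for $i=0,1$. The functions $P^k(w_0,\cdot)$ are nondecreasing on $\mathbb R_+$, and their limit is strictly increasing near $1$. So the equation for $i=0$ forces $s_k\to1$. The equation for $i=1$ then gives $\sigma(w_1)=\tau(w_1)$. □

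**Theorem 5.3 (Convergence Criterion).** *Suppose $f$ is supercoercive, weakly consistent, and Fréchet differentiable on $U$. Then the following are equivalent:*

(i) *$f$ is convergent.*

(ii) *$f$ is not divergent.*

(iii) *The types of $f^*$ are totally ordered.*

**Proof.** (i) ⇒ (ii) is clear, and (iii) ⇒ (i) is Theorem 3.3.

(ii) ⇒ (iii): Normalizing $f$ does not affect the ordering of types, so we may assume (H) with $G=f^*$ and arbitrary $R$. Let $\sigma,\tau$ be types, with $\sigma$ generated by $(v_n)$.

If $\sigma(w)=f^*(w)$ for some $w$, then $(w+v_n)$ is a minimizing sequence of $f^*-\nabla f^*(w)$. Fact 2.2 gives $v_n\to0$, so $\sigma=f^*\le\tau$. Otherwise $\sigma>f^*$ everywhere. Apply Theorem 5.2 to the convex sets $\{\sigma<R\}$, and let $R\to+\infty$. □

## 6. Quasi-additivity and Modular Sums

In this section, $Y$ is a separable reflexive space. Fix a dense sequence $(x_k)$ in $B_{Y^*}$, and put
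$$\nu(y)=\sum_k2^{-k}|\langle x_k,y\rangle|,\qquad Y_m=\bigcap_{k\le m}\ker x_k.$$
A bounded sequence $(u_n)$ is weakly null exactly when $\nu(u_n)\to0$.

### 6.1. Quasi-additive functions

**Definition 6.1.** An even convex Lipschitz function $\Phi\colon Y\to\mathbb R$ with $\Phi(0)=0$ is *quasi-additive* if:

(i) $\inf_{\|y\|=t}\Phi(y)>0$ for all $t>0$;

(ii) there is $C\ge1$ such that, for every $y\in B_Y$ and every weakly null sequence $(u_n)$ in $B_Y$,
$$C^{-1}\Phi(u_n)-o(1)\le\Phi(y+u_n)-\Phi(y)\le C\Phi(u_n)+o(1).$$

By convexity, it suffices to check (i) for small $t$. If (ii) holds on a smaller ball, then a dilation of $\Phi$ is quasi-additive.

A *cylindrical sum* on $Y$ is a real-valued function $\Psi=\sum_k\varphi_k\circ T_k$, where the $T_k\colon Y\to E_k$ are bounded linear maps and the $\varphi_k$ are Young functions. It is convex and lower semicontinuous, hence continuous. Considering the map $y\mapsto(T_ky)$, we see that *$Y$ embeds isomorphically into a modular sum if and only if it carries a coercive cylindrical sum*.

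The next proof is the argument of Brezis and Lieb [11].

**Lemma 6.2.** *Suppose $\Psi$ is a cylindrical sum, $u_n\rightharpoonup0$, and $\sup_n\Psi(2u_n)<+\infty$. Then $\Psi(y+u_n)-\Psi(y)-\Psi(u_n)\to0$ for every $y\in Y$.*

**Proof.** The assertion holds for each partial sum. For a tail $\Gamma$ of the series and $0<\epsilon<1$, convexity gives
$$\Gamma(u\pm y)-\Gamma(u)\le\tfrac\epsilon2\big(\Psi(2u)+\Gamma(2y/\epsilon)\big).$$
Since $\Gamma(u+y)+\Gamma(u-y)\ge2\Gamma(u)$, the same bound holds for $|\Gamma(u+y)-\Gamma(u)|$. Take $\epsilon$ small, and then take a tail with $\Gamma(2y/\epsilon)<\epsilon$. □

**Lemma 6.3.** *If $Y$ embeds into a modular sum, then it carries a quasi-additive function.*

**Proof.** Let $\Psi$ be a coercive cylindrical sum, $\Lambda$-Lipschitz on $3\delta B_Y$. Then $\Phi=(\Psi\,\square\,\Lambda\|\cdot\|)+\nu$ is Lipschitz and agrees with $\Psi+\nu$ on $2\delta B_Y$. By Lemma 6.2, it satisfies Definition 6.1(ii) on $\delta B_Y$ with $C=1$.

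Suppose $\|u_n\|=t\in\,]0,\delta]$ and $\Phi(u_n)\to0$. Then $u_n\rightharpoonup0$, and $\Psi(y\pm u_n)\to\Psi(y)$ for every $y$. We can thus choose a subsequence whose signed partial sums all lie in the bounded set $\{\Psi<1\}$. This contradicts Fact 2.3. □

**Theorem 6.4.** *If some Legendre function on $X$ is not divergent, then $X^*$ carries a quasi-additive function.*

**Proof.** *Step 1: Localization.* Normalize the function $f$ at a point of Fréchet differentiability. By Fact 2.2, $f^*$ is bounded away from zero on each sphere about $0$. It is also $\Lambda$-Lipschitz on some ball $2\rho B_{X^*}$. The Lipschitz function $G=f^*\,\square\,\Lambda\|\cdot\|$ agrees with $f^*$ on $\rho B_{X^*}$. By convexity, (H) holds with $R=\inf_{\|w\|=\rho}f^*(w)$.

Choose a scale of $G$ generated by a weakly null sequence of small constant norm, so that $0<\sigma_1(0)<\sigma_2(0)<R$. Write $\sigma=\sigma_1$ and $\kappa=\sigma(0)/2$. For small $\delta>0$, we have on $\delta B_{X^*}$
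$$G\le\kappa,\qquad\sigma-G\ge\kappa,\qquad\sigma\le\sigma_2(0),\qquad\sigma_2<R.$$
Convexity in $s$ gives, on this ball,
$$\kappa(s-1)\le\sigma_s-\sigma\le R(s-1)\qquad(1\le s\le2).\tag{6.1}$$
Define $\Phi(w)=\sigma(w)+\sigma(-w)-2\sigma(0)+\nu(w)$.

*Step 2: Property (ii).* Let $(u_n)$ be weakly null in $\delta B_{X^*}$. It suffices to consider subsequences for which the types $\tau^\pm=\lim_n\sigma(\cdot\pm u_n)$ exist. We have $\sigma_1(0)\le\tau^\pm(0)\le\sigma_2(0)$, so $\tau^\pm(0)=\sigma_{s_\pm}(0)$ for some $s_\pm\in[1,2]$. Theorem 5.2 gives $\tau^\pm=\sigma_{s_\pm}$ on $\delta B_{X^*}$. For $w$ in this ball,
$$\lim_n\Phi(w+u_n)-\Phi(w)=(\sigma_{s_+}-\sigma)(w)+(\sigma_{s_-}-\sigma)(-w).$$
By (6.1), this is within a factor $R/\kappa$ of its value at $w=0$, which is $\lim_n\Phi(u_n)$.

*Step 3: Property (i).* Suppose $\|u_n\|=t\in\,]0,\delta]$ and $\Phi(u_n)\to0$. Then $u_n\rightharpoonup0$. Pass to a subsequence for which $\tau^\pm$ and $\chi^\pm=\lim_nG(\cdot\pm u_n)$ exist. At the origin, $\tau^\pm=\sigma$ and $\chi^\pm<\sigma$. By Theorem 5.2, these relations hold throughout the component $\Omega$ of $\{G<\sigma<R\}$ that contains $0$.

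Fix $w\in\Omega$. On the segments $[w-u_n,w+u_n]$, the maximum of $G$ tends to $\max\{\chi^+(w),\chi^-(w)\}<\sigma(w)$. On the same segments, $\sigma$ tends uniformly to $\sigma(w)$: use convexity for the upper bound and a subgradient at $w$ for the lower bound. Hence these segments lie in $\Omega$ for large $n$.

Inductively, we obtain a subsequence of $(u_n)$ whose signed partial sums all lie in the bounded set $\Omega$. This contradicts Fact 2.3. □

### 6.2. Growth estimates

Let $\Phi$ be quasi-additive on $Y$, with Lipschitz constant $\Lambda$, and put $\gamma=\inf_{\|y\|\ge1/2}\Phi(y)>0$.

Suppose $(u_n)$ is weakly null in $B_Y$. After passing to a subsequence, $\mu(\lambda)=\lim_n\Phi(\lambda u_n)$ exists for $0\le\lambda\le1$. Fix $k\in\mathbb N$, $\epsilon>0$, and finitely many values of $\lambda$. By Definition 6.1(ii), we can successively choose arbitrarily large indices $n_1<\dots<n_k$ such that the sums $s_j=u_{n_1}+\dots+u_{n_j}$ satisfy
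$$C^{-1}j\mu(\lambda)-\epsilon\le\Phi(\lambda s_j)\le Cj\mu(\lambda)+\epsilon\quad\text{whenever }\lambda s_1,\dots,\lambda s_{j-1}\in B_Y.\tag{6.2}$$

**Lemma 6.5.** *Put $\Theta(u)=\Phi(u)+\max\{\|u\|-2,0\}^2$. There are $K,L>2$ such that, for every $\epsilon>0$ and all sufficiently large $m$,*
$$\Theta(2u)\le K\Theta(u)+\epsilon,\qquad\Theta(Lu)\ge2L\Theta(u)-\epsilon\qquad(u\in Y_m).\tag{6.3}$$
*For some finite $\epsilon$, these inequalities hold on all of $Y$.*

**Proof.** Let $\omega(t)$ be the supremum of $\limsup_n\Phi(w_n)$ over the weakly null sequences in $tB_Y$. Applying the lower estimate of Definition 6.1(ii) at a point of Fréchet differentiability of $\Phi$, we obtain $\omega(t)=o(t)$ as $t\to0^+$.

Let $(u_n)$ and $\mu$ be as above, let $0<\lambda\le1$, and let $k\ge0$ be an integer with $Ck\mu(1/2)<\gamma$. Use (6.2) for $1/2$ and $\lambda$, with $k+1$ terms and small $\epsilon$. The upper estimate shows inductively that $\|s_j\|<1$ for $j\le k$, so $\|s_{k+1}\|\le2$. Letting $n_1\to\infty$ and $\epsilon\to0$ in the lower estimate yields $(k+1)\mu(\lambda)\le C\omega(2\lambda)$. Take $k$ maximal, or arbitrarily large if $\mu(1/2)=0$. Then
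$$\mu(\lambda)\le C^2\gamma^{-1}\omega(2\lambda)\mu(1/2).$$
So there are $K_0,L_0>2$, independent of $(u_n)$, with $\mu(1)\le K_0\mu(1/2)$ and $2L_0\mu(1/L_0)\le\mu(1)$.

A bounded sequence with $m$th term in $Y_m$ is weakly null. Therefore the first inequality in (6.3) holds for $\|u\|\le1/2$ with any $K\ge K_0$. The second holds for $\|u\|\le1/L_0$ with $L=L_0$, and then with any fixed $L\ge L_0$ by convexity.

On $\{\|u\|\ge1/L_0\}$, the function $\Theta$ lies between two positive multiples of $\|u\|^2$. There both inequalities hold with $\epsilon=0$ once $K$ and $L$ are large. This also proves the last assertion. □

### 6.3. The embedding

**Theorem 6.6.** *If $Y$ carries a quasi-additive function, then $Y^*$ carries a cylindrical sum that is supercoercive and bounded on bounded sets.*

**Proof.** *Step 1: Blocks.* For every norm compact $A\subseteq B_Y$ and every $\epsilon>0$, all sufficiently large $m$ satisfy
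$$C^{-1}\Phi(u)-\epsilon\le\Phi(a+u)-\Phi(a)\le C\Phi(u)+\epsilon\qquad(a\in A,\ u\in Y_m\cap B_Y).\tag{6.4}$$
Choose positive $\epsilon_k\downarrow0$ with $\sum_{k\ge1}\epsilon_k\le\min\{1/16,\gamma/3\}$. We construct integers $n_1<n_2<\cdots$, finite sets $A_k\subseteq\frac14B_Y$, and finite-dimensional subspaces $H_0,H_1,\dots$.

Given $n_k$, assign to each $a\in\frac14B_Y$ an index $m_k(a)\ge n_k$ for which (6.4) holds with $A=\{a\}$ and $\epsilon=\epsilon_k$. The sets
$$O_k(a)=\{y:\operatorname{dist}(y-a,Y_{m_k(a)})<\epsilon_k\}$$
are weakly open. By weak compactness, finitely many of them cover $\frac14B_Y$. Let $A_k$ be the set of their centres.

Put $H_0=\operatorname{span}A_1$. Once $A_{k+1}$ is known, consider the pairs $(a,a')\in A_k\times A_{k+1}$ with $\operatorname{dist}(a'-a,Y_{m_k(a)})<2\epsilon_k$. For each, choose $u_k(a,a')\in Y_{m_k(a)}$ within $2\epsilon_k$ of $a'-a$. Let $H_k\subseteq Y_{n_k}$ be the span of these vectors.

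The spaces $H_0,\dots,H_{k-2}$ are known when $n_k$ is chosen. We may therefore require that:

- $n_k>m_{k-1}(a)$ for all $a\in A_{k-1}$, if $k\ge2$;
- (6.3) holds on $Y_{n_k}$ with error $\epsilon_k$;
- (6.4) holds with $m=n_k$, $\epsilon=\epsilon_k$ and $A=B_Y\cap(H_0+\dots+H_{k-2})$.

For $x\in Y^*$, define
$$\psi_k(x)=\max_{u\in H_k}\big(\langle x,u\rangle-\Theta(u)\big),\qquad\Psi=\sum_{k\ge0}\psi_k.$$
Each $\psi_k$ is a Young function of $x|_{H_k}$. Moreover, $\Psi(x)$ is the supremum of $\langle x,\sum u_k\rangle-\sum\Theta(u_k)$ over finitely supported sequences with $u_k\in H_k$.

*Step 2: An upper bound.* Put $\delta=\gamma/(2C)$, and suppose $\sum\Theta(u_k)\le\delta$. Then $\|u_k\|<1/2$ for each $k$. By (6.4) and induction, each partial sum $s$ of the even-indexed terms satisfies $\Phi(s)\le C\delta+\gamma/3<\gamma$, whence $\|s\|<1/2$. The same holds for the odd-indexed terms. Thus $\|\sum u_k\|\le1$.

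By convexity, $\|\sum u_k\|\le1+\delta^{-1}\sum\Theta(u_k)$ in general. Consequently, $\Psi\le\delta$ on $\delta B_{Y^*}$.

*Step 3: A lower bound.* Given $y\in\frac14B_Y$, choose $a_k\in A_k$ with $y\in O_k(a_k)$. Then $a_k\rightharpoonup y$. The vectors $u_0=a_1$ and $u_k=u_k(a_k,a_{k+1})$ are defined and lie in $B_Y$. By the choice of $m_k(a_k)$,
$$C^{-1}\Theta(u_k)\le\Phi(a_{k+1})-\Phi(a_k)+(2\Lambda+1)\epsilon_k\qquad(k\ge1).$$
Summation gives $\sum\Theta(u_k)\le C_1$, with $C_1$ independent of $y$. Also $\|a_n-\sum_{k<n}u_k\|\le1/8$. Hence $\Psi(x)\ge\langle x,y\rangle-\|x\|/8-C_1$. Maximizing over $y$, we find $\Psi(x)\ge\|x\|/8-C_1$.

*Step 4: Growth.* Take conjugates in (6.3) on each $H_k$, using the last assertion of Lemma 6.5 for $H_0$. After summation, there is a finite constant $C_2$ such that
$$\Psi(2x)\le2L\Psi(x)+C_2,\qquad\Psi(Kx/2)\ge K\Psi(x)-C_2.$$
The first inequality and Step 2 show that $\Psi$ is bounded on bounded sets. The second shows that $\kappa=\liminf_{\|x\|\to+\infty}\Psi(x)/\|x\|$ satisfies $\kappa\ge2\kappa$. Since $\kappa\ge1/8$ by Step 3, we conclude that $\kappa=+\infty$. □

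## 7. Which Spaces Carry a Convergent Legendre Function

**Theorem 7.1 (Classification).** *For an infinite-dimensional separable reflexive space $X$, the following are equivalent:*

(i) *Some Legendre function on $X$ is convergent.*

(ii) *Some Legendre function on $X$ is not divergent.*

(iii) *Some real-valued supercoercive Legendre function on $X$ has a weakly sequentially continuous gradient.*

(iv) *$X$ is isomorphic to a subspace of a modular sum of finite-dimensional spaces.*

(v) *$X^*$ is isomorphic to a subspace of such a sum.*

**Proof.** (iii) ⇒ (i) is Lemma 3.4, and (i) ⇒ (ii) is clear.

(ii) ⇒ (iv): Combine Theorems 6.4 and 6.6.

(iv) ⇔ (v): Combine Lemma 6.3 and Theorem 6.6.

(v) ⇒ (iii): The same two results give a cylindrical sum $\Psi=\sum_{k\ge0}\varphi_k\circ T_k$ on $X$ that is supercoercive and bounded on bounded sets. Convolve $\varphi_k$ with an even mollifier to obtain a smooth even convex function $\tilde\varphi_k\ge\varphi_k$ such that $\tilde\varphi_k\le\varphi_k+2^{-k}$ on $T_k(kB_X)$. With $(w_k)$ dense in $B_{X^*}$, set
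$$f(x)=\sum_k\big(\tilde\varphi_k(T_kx)-\tilde\varphi_k(0)\big)+\sum_k2^{-k}\langle w_k,x\rangle^2.$$
This is a strictly convex cylindrical sum, again supercoercive and bounded on bounded sets. The quotient $(f(x+te)+f(x-te)-2f(x))/t$ is a convergent series of nonnegative terms, each decreasing to $0$ as $t\to0^+$. So $f$ is Gâteaux differentiable. By [5, Theorem 5.6 and Lemma 5.8], it is Legendre.

If $x_n\rightharpoonup x$, then Lemma 6.2 gives, for every $e\in X$,
$$\langle\nabla f(x_n),e\rangle\le f(x_n+e)-f(x_n)\to f(x+e)-f(x).$$
Thus $\nabla f(x)$ is the only weak cluster point of the bounded sequence $(\nabla f(x_n))$. □

Condition (ii) shows that the class of spaces is unchanged if convergence is required only for projections onto two sets, or only for the proximal point method.

**Corollary 7.2 (Classical Spaces).** *Suppose $X$ contains an isomorphic copy of $\ell_p(\ell_q)$, where $1<p,q<+\infty$ and $p\ne q$. Then every Legendre function on $X$ is divergent. This applies to $L_p[0,1]$, $W^{k,p}(\mathbb R^d)$ and $S_p$ whenever $1<p<+\infty$ and $p\ne2$.*

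**Proof.** Otherwise, by Theorem 7.1 and Lemma 6.3, $\ell_p(\ell_q)$ carries a quasi-additive function $\Phi$. Fix $\lambda\in\,]0,1]$. Suppose $(u_n)$ is isometrically equivalent to the unit vector basis of $\ell_r$, where $r\in\{p,q\}$.

Use (6.2) with $k=\lceil\lambda^{-r}\rceil$. Then $\lambda s_1,\dots,\lambda s_{k-1}$ lie in the unit ball and $1\le\|\lambda s_k\|\le2$. So every cluster value of $(\Phi(\lambda u_n))$ belongs to
$$I_r=\big[\gamma\lambda^r/(2C),\ 2C\Lambda\lambda^r\big].$$
Let $(e_{ij})_j$ be the basis of the $i$th copy of $\ell_q$. Choose $j(i)$ such that $\Phi(\lambda e_{i,j(i)})$ is within $1/i$ of $I_q$. The sequence $(e_{i,j(i)})_i$ is isometrically equivalent to the basis of $\ell_p$. Hence $I_p\cap I_q\ne\emptyset$, which is false for small $\lambda$.

Finally, each of $L_p[0,1]$ and $S_p$ contains $\ell_2$ as well as its own countable $\ell_p$-sum, and hence contains $\ell_p(\ell_2)$. The space $W^{k,p}(\mathbb R^d)$ is isomorphic to $L_p(\mathbb R^d)$ by means of Bessel potentials. □

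**Example 7.3 (Spaces with a Convergent Function).** Theorem 7.1(iv) holds for $\ell_p\oplus\ell_q$ with $1<p,q<+\infty$, and for reflexive Orlicz sequence spaces. It also holds for the Kalton–Peck space $Z_2$, which is isomorphic to a modular sum of planes [2]. By the equivalence of (iv) and (v), the class is closed under passage to infinite-dimensional closed subspaces and quotients.

**Example 7.4 (Convergence without Weak Continuity).** Suppose $X$ is uniformly rotund and uniformly smooth, and let $f=\frac1s\|\cdot\|^s$ with $1<s<+\infty$. The hypotheses of Theorem 5.3 hold; see [5, Example 6.5]. Thus $f$ is convergent exactly when the types of the dual norm are totally ordered. This does not depend on $s$.

For $X=\ell_p$, these types are $(\|\cdot\|^q+t)^{1/q}$, where $t\ge0$ and $1/p+1/q=1$. So $f$ is convergent for every $s$. Yet for $s\ne p$,
$$\nabla f(e_1+e_n)\rightharpoonup2^{(s-p)/p}e_1\ne\nabla f(e_1).$$

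**Example 7.5 (A Divergent Polynomial on Hilbert Space).** On $\ell_2\times\ell_2$, let $f(x,y)=\frac14\|x\|^4+\frac12\|y\|^2$. Then $f^*(u,v)=\frac34\|u\|^{4/3}+\frac12\|v\|^2$. The types generated by $(e_n,0)$ and $(0,e_n)$ exceed $f^*$ by
$$\tfrac34\big((\|u\|^2+1)^{2/3}-\|u\|^{4/3}\big)\qquad\text{and}\qquad\tfrac12,$$
respectively. The first quantity equals $3/4$ at $u=0$ and tends to $0$ as $\|u\|\to+\infty$. By Theorem 5.3, $f$ is divergent, although each of its two summands is convergent on $\ell_2$.
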